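\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cells}{\mathcal{C}}
\DeclareMathOperator{\Sub}{Sub}
\DeclareMathOperator{\Scan}{Scan}
\DeclareMathOperator{\EvalShare}{EvalShare}
\DeclareMathOperator{\zone}{zone}
\DeclareMathOperator{\cell}{cell}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}
\title{Optimal Exact Signal Scanning with\\Padded Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

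\begin{abstract}
Thom and Gritschneder proved that a chain of unpadded convolutions and non-overlapping pooling layers can be evaluated on all windows of a signal with shared computations and unchanged results. Here, this theorem is extended to networks with padding in every layer, arbitrary strides, dilation and skip connections, in any spatial dimension and for any set of windows. The cost of the new scheme is determined exactly, and two unconditional lower bounds match it. First, no algorithm that uses the layers as subroutines can save a single call. Second, for serial networks with a tanh, logistic, SiLU or Mish non-linearity and almost any fixed weights, no program can save a single exponential, even if it may use logarithms and trigonometric functions instead and is granted arithmetic, roots and branching for free.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} signal processing systems are designed on short windows and then deployed on long signals. Neighboring windows have most of their samples in common, so that processing them separately repeats much work. Two questions arise: How can this work be shared without changing any output, and how much of it can be shared at all?

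For Convolutional Neural Networks (CNNs) with pooling layers, the first question was addressed by the fragmentation method of Giusti \emph{et al.}~\cite{Giusti} and by the dilated filters of Li \emph{et al.}~\cite{Li} and Long \emph{et al.}~\cite{Long}. Thom and Gritschneder~\cite{Thom} put these methods on a rigorous footing. Their main theorem~\cite[Sect.~IV-C]{Thom} states that fragmentation, combined with stuffing and trimming, reproduces the window-by-window output of every \emph{processing chain}, that is, of every alternating sequence of unpadded sliding functions and non-overlapping pooling operations. Bailer \emph{et al.}~\cite{Bailer} gave a related construction for general pooling and striding layers.

These methods rely on an activation having the same value in all windows in which it occurs. This fails for standard architectures such as VGG~\cite{VGG} and ResNet~\cite{ResNet}, which pad their intermediate feature maps and thereby make activations depend on the distance to the window boundary~\cite{Kayhan,Alsallakh}. The closest work on this obstacle is that of Kechris \emph{et al.}~\cite{Kechris}. They either retrain the network with a different kind of padding or accept a deviation from its output, which amounts to several percent in their experiments. For exactness, they also need the window step to be aligned with the pooling strides. Regarding the second question, the analysis in~\cite{Thom} compares particular schemes with one another and gives no lower bound.

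This paper contributes
(i) an exact scanning scheme for padded networks on arbitrary acyclic layer graphs and arbitrary window sets (Theorem~\ref{thm:exact}),
(ii) a formula for its cost and a proof that this cost is minimal in every layer among algorithms that use the layers as subroutines (Lemma~\ref{lem:count} and Theorem~\ref{thm:oracle}), and
(iii) a proof that, for a large class of smooth networks, its number of transcendental operations is minimal even among programs tailored to the weights (Theorem~\ref{thm:white}).
For example, a stack of $L$ padded $3\times 3$ convolutions on windows of side length at least $2L+1$ has an optimal cost of $\sum_{j=1}^L(2j+1)^2$ kernel evaluations per window on large images, whatever the window size.

The scheme is an instance of common subexpression elimination~\cite{Cocke}. What is new is the explicit description of the common subexpressions and the proof that nothing more can be saved. Counting irrational operations while arithmetic is free goes back to work on algebraic functions~\cite{Shamos,Pippenger,GSY}, and circuits with exponentials and logarithms were recently used to study transformers~\cite{Saha}. Poles of the non-linearity are the central tool in identifiability results for tanh networks~\cite{Fefferman,Vlacic}, which compare a network with other networks rather than with general programs. The proof of (iii) combines a pole argument with a theorem of Ax~\cite{Ax} and with the predimension calculus of exponential fields~\cite{Zilber,Kirby}. Ax's theorem has been applied to neural networks for a different purpose in~\cite{Marcotte}.

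Section~\ref{sec:pre} fixes the notation and the network model. Section~\ref{sec:exact} develops the scanning scheme, and Sect.~\ref{sec:cost} analyzes its complexity. Programs that know the weights are treated in Sect.~\ref{sec:white}. Section~\ref{sec:practice} contains practical remarks, and Sect.~\ref{sec:concl} concludes.

\section{Prerequisites}
\label{sec:pre}
This section introduces the notation, the class of networks, and the scanning problem.

\subsection{Notation}
Let $\N_1$ denote the positive integers and write $s_+:=\max\{s,0\}$. A spatial dimension $d\in\N_1$ is fixed. Products, quotients and inequalities of vectors are understood componentwise, and sums and multiples of sets elementwise. For $u\in\N_1^d$, let $[u]:=\prod_{a=1}^d\{0,\dots,u_a-1\}$. A \emph{signal} of extent $D\in\N_1^d$ with samples from a set $M$ is an element $\xi\in M^{[D]}$. For $B\le D$, its \emph{window} of extent $B$ at the offset $\omega\in[D-B+1]$ is given by
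\[
 \Sub_B(\xi,\omega)_\mu:=\xi_{\omega+\mu}\quad\text{for }\mu\in[B].
\]

\subsection{Padded Networks}
Padding is represented by a symbol $\bot$ which belongs to no sample set.

\begin{definition}
\label{def:net}
A \emph{padded network} consists of layers $j=0,\dots,L$, where $L\geq1$. Each has a sample set $M_j$, an extent $u_j\in\N_1^d$ and a stride product $K_j\in\N_1^d$, with $u_0=B$ and $K_0=(1,\dots,1)$. Each layer $j\ge1$ has a non-empty set of predecessors $I_j\subseteq\{0,\dots,j-1\}$. For $i\in I_j$, the stride $k_{ji}:=K_j/K_i$ is required to be integral with
\begin{equation}
 k_{ji}(u_j-1)\le u_i-1, \label{eq:fit}
\end{equation}
and a set of \emph{taps} $T_{ji}\subseteq\Z^d$ is given, which is a Cartesian product of finite sets and contains $0$. The pairs $(i,t)$ with $i\in I_j$ and $t\in T_{ji}$ are the \emph{links} of layer $j$. The \emph{kernel} $f_j$ takes one argument from $M_i\cup\{\bot\}$ for each link $(i,t)$ and returns an element of $M_j$.

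The activations on a window $\rho\in M_0^{[B]}$ are $Y_0(\rho):=\rho$ and
\[
 Y_j(\rho)_\mu:=f_j\Big(\big(Y_i(\rho)_{k_{ji}\mu+t}\big)_{(i,t)}\Big)\quad\text{for }\mu\in[u_j],
\]
where $Y_i(\rho)_\nu:=\bot$ for $\nu\notin[u_i]$.
\end{definition}

Condition~\eqref{eq:fit} says that the zero tap never reads padding. It implies the following \emph{one-sidedness property}: On each axis, a non-negative tap coordinate cannot leave the valid range to the left, and a non-positive one cannot leave it to the right.

A convolution of size $c$ and stride $k$ with $p$ and $q$ padded samples at the two ends has the taps $\{-p,\dots,c-1-p\}$ and the extent $u_j=\lfloor(u_i+p+q-c)/k\rfloor+1$. It satisfies~\eqref{eq:fit} whenever $p+q\le c-1$, which covers everything from ``valid'' to ``same'' padding. Dilation scales the taps. A kernel may interpret $\bot$ freely, for instance as $0$ in a convolution or as $-\infty$ in max-pooling. Fully-connected layers and global pooling have $u_j=1$ and $T_{ji}=[u_i]$.

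The processing chains of~\cite{Thom} form the special case in which $d=1$, $I_j=\{j-1\}$, no link reads $\bot$, and layers with unit stride alternate with layers having a stride $k$ and the taps $\{0,\dots,k-1\}$. In such a chain, every position of a layer other than the last is read by the next layer.

\subsection{The Scanning Problem}
Let $\Omega\subseteq[D-B+1]$ be any non-empty set of offsets. The task is to compute
\[
 \Scan_\Omega(\xi):=\big(Y_L(\Sub_B(\xi,\omega))\big)_{\omega\in\Omega}.
\]
Note that each window is padded individually in each layer. The scan is \emph{dense} if $\Omega=[D-B+1]$.

Some positions may be unable to influence the output, for example when a stride exceeds the kernel size. The remaining \emph{live} positions are given by $P_L:=[u_L]$ and
\[
 P_i:=[u_i]\cap\bigcup\nolimits_{j\,:\,i\in I_j}(k_{ji}P_j+T_{ji})\quad\text{for }i<L.
\]

\section{Zones and Exact Scanning}
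\label{sec:exact}
In this section, each layer is divided into zones whose positions are affected by padding in the same way. It is then shown that one feature map per zone serves all windows.

\subsection{Division of a Layer into Zones}
\begin{definition}
\label{def:zones}
For $d=1$, the \emph{cuts} of the layers are $\Gamma_0:=\{0,B\}$ and $\Gamma_j:=\{0,u_j\}\cup(\Gamma_j'\cap\{0,\dots,u_j\})$, where
\[
 \Gamma_j':=\Big\{\Big\lceil\frac{\gamma-t}{k_{ji}}\Big\rceil : i\in I_j,\ t\in T_{ji},\ \gamma\in\Gamma_i\Big\}.
\]
The \emph{zones} of layer $j$ are the intervals $\{\gamma,\dots,\gamma'-1\}$ between consecutive cuts. For general $d$, this construction is carried out on each axis, and the zones are the Cartesian products of the resulting intervals. Let $\zone_j(\mu)$ be the zone containing $\mu$ if $\mu\in[u_j]$, and $\bot$ otherwise.
\end{definition}

Two positions lie in the same zone precisely if they read from the same zones:

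\begin{lemma}
\label{lem:zones}
Let $j\ge1$ and $\mu,\mu'\in[u_j]$. Then $\zone_j(\mu)=\zone_j(\mu')$ if and only if
\[
 \zone_i(k_{ji}\mu+t)=\zone_i(k_{ji}\mu'+t)
\]
for all links $(i,t)$ of layer $j$.
\end{lemma}
\begin{proof}
Say that a set of cuts \emph{separates} two integers $\nu<\nu'$ if it contains some $\gamma$ with $\nu<\gamma\le\nu'$. For scalars,
\[
 k\mu+t<\gamma\le k\mu'+t\iff\mu<\lceil(\gamma-t)/k\rceil\le\mu'.
\]
The two outermost cuts separate no valid positions. Hence, on each axis, $\Gamma_j$ separates $\mu$ and $\mu'$ if and only if $\Gamma_i$ separates $k_{ji}\mu+t$ and $k_{ji}\mu'+t$ for some link $(i,t)$.

Suppose $\mu$ and $\mu'$ lie in the same zone, and fix a link. On each axis, the two positions read are not separated, so they are both out of range or both in the same interval. This gives the claimed identity.

Conversely, suppose $\mu$ and $\mu'$ are separated on axis $a$, and choose a link $(i,t)$ for which the positions read are separated on that axis. Since $T_{ji}$ is a product containing $0$, all other coordinates of $t$ may be set to zero. The positions read are then in range on all other axes. On axis $a$, one-sidedness allows them to leave the range on one side only, and two integers beyond the same end of the range are not separated. Thus at least one of the two positions lies in $[u_i]$, and the other does not lie in its zone.
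\end{proof}

For a zone $Z$ of layer $j$ and a link $(i,t)$, the value $Z_{i,t}:=\zone_i(k_{ji}\mu+t)$ is therefore independent of $\mu\in Z$.

\subsection{Cells and Their Evaluation}
The unit of computation is a zone together with an absolute location in the signal:

\begin{definition}
\label{def:cells}
For $\omega\in\Omega$ and $\mu\in[u_j]$, let
\[
 \cell_j(\omega,\mu):=(\zone_j(\mu),\ \omega+K_j\mu),
\]
and let $\cell_j(\omega,\mu):=\bot$ for $\mu\notin[u_j]$. The \emph{cells} of layer $j$ are the elements of
\[
 \Cells_j:=\{\cell_j(\omega,\mu):\omega\in\Omega,\ \mu\in P_j\},
\]
and their number is $n_j:=|\Cells_j|$. The second component of a cell is its \emph{anchor}. For $j\ge1$, the \emph{arguments} of a cell are
\[
 \arg_{i,t}(Z,x):=
 \begin{cases}
  (Z_{i,t},\ x+K_it),&\text{if }Z_{i,t}\ne\bot,\\
  \bot,&\text{otherwise.}
 \end{cases}
\]
\end{definition}

\begin{lemma}
\label{lem:cells}
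The following holds:
\begin{enumerate}
\item For $\omega\in\Omega$, $\mu\in P_j$ and each link $(i,t)$ of layer $j$,
\[
 \arg_{i,t}(\cell_j(\omega,\mu))=\cell_i(\omega,k_{ji}\mu+t)\in\Cells_i\cup\{\bot\}.
\]
\item Distinct cells of a layer $j\ge1$ have distinct tuples of arguments.
\item Each cell of a layer $i<L$ is an argument of a cell of a later layer.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The zones agree by Lemma~\ref{lem:zones}, and the anchors agree because $K_j\mu+K_it=K_i(k_{ji}\mu+t)$. A valid position read by a live position is live.

(b) A zero tap yields an argument other than $\bot$ which has the same anchor as the cell. The zone is determined by the arguments due to Lemma~\ref{lem:zones}.

(c) This follows from (a) and the definition of $P_i$.
\end{proof}

\begin{definition}
\label{def:share}
Given a signal $\xi$, put $X_0(Z,x):=\xi_x$ for $(Z,x)\in\Cells_0$. For $j=1,\dots,L$ and $c\in\Cells_j$, compute
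\[
 X_j(c):=f_j\Big(\big(X_i(\arg_{i,t}(c))\big)_{(i,t)}\Big),
\]
where $X_i(\bot):=\bot$. The network is said to be applied in a \emph{shared fashion}, with the result
\[
 \EvalShare_\Omega(\xi)_{\omega,\mu}:=X_L(\cell_L(\omega,\mu))
\]
for $\omega\in\Omega$ and $\mu\in[u_L]$.
\end{definition}

The main result of this section is that sharing changes no activation:

\begin{theorem}
\label{thm:exact}
For every padded network, every window set $\Omega$ and every signal $\xi$,
\[
 Y_j(\Sub_B(\xi,\omega))_\mu=X_j(\cell_j(\omega,\mu))
\]
holds for all layers $j$, all $\omega\in\Omega$ and all $\mu\in P_j$. In particular, $\EvalShare_\Omega=\Scan_\Omega$. The kernel $f_j$ is evaluated exactly
\begin{equation}
 n_j=\sum\nolimits_{Z}\big|\Omega+K_j(Z\cap P_j)\big| \label{eq:nj}
\end{equation}
times, where $Z$ ranges over the zones of layer $j$.
\end{theorem}
\begin{proof}
Write $\rho:=\Sub_B(\xi,\omega)$. For $j=0$, both sides equal $\xi_{\omega+\mu}$. For $j\ge1$, Lemma~\ref{lem:cells}(a) and the induction hypothesis give
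\begin{align*}
 X_j(\cell_j(\omega,\mu))
 &=f_j\Big(\big(X_i(\cell_i(\omega,k_{ji}\mu+t))\big)_{(i,t)}\Big)\\
 &=f_j\Big(\big(Y_i(\rho)_{k_{ji}\mu+t}\big)_{(i,t)}\Big)=Y_j(\rho)_\mu,
\end{align*}
where out-of-range positions contribute $\bot$ in both lines. Sorting the cells by their zones yields~\eqref{eq:nj}.
\end{proof}

For a dense scan with $d=1$ and $u_L=1$, the theorem says that $\EvalShare$ is the sliding application of the network. This is the conclusion which~\cite{Thom} obtains for fragmentation in the case of processing chains. No dummy samples are needed here.

\section{Computational Complexity Analysis}
\label{sec:cost}
As in~\cite{Thom}, cost is first measured by the number of kernel evaluations. This number is put into closed form and then proved to be minimal.

\subsection{Counting the Cells}
\begin{lemma}
\label{lem:count}
Let $\Omega=h[N]$ be a grid of windows with the step $h\in\N_1^d$. For $d=1$ and $g:=\gcd(h,K_j)$,
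\begin{equation}
 n_j\le Nu_j-\Big(N-\frac{K_j}{g}\Big)_+\sum\nolimits_Z\Big(|Z|-\frac hg\Big)_+. \label{eq:hop}
\end{equation}
If $h=1$ and layer $j$ has $z_j$ zones, the right-hand side equals
\begin{equation}
 z_jN+(u_j-z_j)\min\{N,K_j\}. \label{eq:dense}
\end{equation}
For general $d$, the bound is the product of these expressions over the axes. Equality holds if $P_j=[u_j]$.
\end{lemma}
\begin{proof}
Replace $P_j$ with $[u_j]$ in~\eqref{eq:nj}. All sets are then Cartesian products and the sum factors over the axes, so let $d=1$. Two pairs $(s,\mu)\in[N]\times Z$ give the same anchor $hs+K_j\mu$ if and only if they differ by an integer multiple of $(K_j/g,\,-h/g)$. Join two pairs by an edge if they differ by exactly this vector. Each anchor then corresponds to one path, so the number of anchors is the number of pairs minus the number of edges:
\[
 N|Z|-(N-K_j/g)_+(|Z|-h/g)_+.
\]
Summation over $Z$ proves~\eqref{eq:hop}. For $h=1$, use $\sum_Z(|Z|-1)=u_j-z_j$.
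\end{proof}

Formula~\eqref{eq:hop} includes window steps that are not aligned with the strides. By~\eqref{eq:dense}, the cost per window of a large dense scan is governed by the number of zones. This number can be bounded independently of the window extent. On a fixed axis, let $r_{ji}$ be the largest absolute tap coordinate in $T_{ji}$, and define the \emph{receptive radius} by $R_0:=0$ and $R_j:=\max_{i\in I_j}(R_i+K_ir_{ji})$.

\begin{lemma}
\label{lem:few}
On each axis, $z_j\le\min\{u_j,\ 2\lceil R_j/K_j\rceil+1\}$.
\end{lemma}
\begin{proof}
Let $\beta_j:=\lceil R_j/K_j\rceil$. It suffices to show that every cut of layer $j$ is at most $\beta_j$ or at least $u_j-\beta_j$. This is clear for $j=0$ and for the cuts $0$ and $u_j$. Consider a link $(i,t)$ and a cut $\gamma\in\Gamma_i$. Put $k:=k_{ji}$ and $s:=\beta_i+r_{ji}$, so that
\[
 \lceil s/k\rceil=\lceil(R_i+K_ir_{ji})/K_j\rceil\le\beta_j.
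\]
If $\gamma\le\beta_i$, then $\lceil(\gamma-t)/k\rceil\le\beta_j$. Otherwise $\gamma\ge u_i-\beta_i$ by induction, and~\eqref{eq:fit} gives
\[
 \Big\lceil\frac{\gamma-t}{k}\Big\rceil\ge u_j-1+\Big\lceil\frac{1-s}{k}\Big\rceil=u_j-\Big\lceil\frac sk\Big\rceil\ge u_j-\beta_j.\qedhere
\]
\end{proof}

\subsection{Minimality of the Number of Kernel Evaluations}
A \emph{subroutine algorithm} is a deterministic algorithm which accesses the kernels only by evaluating them and which computes $\Scan_\Omega$ for all signals and all kernels. It may depend on the architecture and on $\Omega$, choose its evaluations adaptively, and perform any other computation for free. Fragmentation, dilation, shift-and-stitch and $\EvalShare$ are all of this kind.

\begin{theorem}
\label{thm:oracle}
Fix an architecture as in Definition~\ref{def:net} with $M_0=\dots=M_L=\N$, and fix $\Omega$. There are a signal and kernels on which every subroutine algorithm evaluates $f_j$ at least $n_j$ times, for all $j\in\{1,\dots,L\}$ simultaneously.
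\end{theorem}
\begin{proof}
Choose $\xi$ with pairwise distinct samples. Choose all kernels injective, which is possible because their domains are countable. Then $X_0$ is injective on $\Cells_0$. By Lemma~\ref{lem:cells}(b) and induction, $\EvalShare$ evaluates $f_j$ at $n_j$ distinct tuples, and $X_j$ is injective on $\Cells_j$.

Suppose an algorithm omits the tuple that belongs to a cell $c\in\Cells_j$. Change the value of $f_j$ at this tuple only. The algorithm receives the same answers and returns the same output, whereas $X_j(c)$ changes. By Lemma~\ref{lem:cells}(c), there is a sequence of cells from $c$ to layer $L$ in which each is an argument of the next. The later kernels are unchanged and injective, so the value of every cell in this sequence changes. By Theorem~\ref{thm:exact}, $\Scan_\Omega(\xi)$ changes, which contradicts correctness.
\end{proof}

\subsection{Discussion}
These results also decide when the earlier schemes are optimal.

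\begin{corollary}
\label{cor:chains}
Consider a dense scan of $N$ windows with a processing chain whose output has one sample. The minimal number of evaluations of $f_j$ is $N+(u_j-1)\min\{N,K_j\}$. The scheme of~\cite[Sect.~IV-C]{Thom} attains it in all layers if and only if $K_L$ divides $N$. The dilated scheme attains it whenever $N\ge K_L$.
\end{corollary}
\begin{proof}
No link reads $\bot$, so Lemma~\ref{lem:zones} gives $z_j=1$ by induction. All positions are live, and the minimum follows from~\eqref{eq:dense} and Theorem~\ref{thm:oracle}. In the present notation, the count in~\cite[Sect.~V-A]{Thom} is $N'+(u_j-1)K_j$, where $N'$ is $N$ rounded up to a multiple of $K_L$. The count for the dilated scheme, given in an appendix of the preprint version of~\cite{Thom}, is $N+(u_j-1)K_j$. Comparing the expressions proves the claims.
\end{proof}

\begin{example}
\label{ex:stack}
Consider a chain of $L$ layers with unit stride, the taps $\{-1,0,1\}^d$ and the extent $B\ge2L+1$ on each axis. The cuts are $\{0,\dots,j\}\cup\{B-j,\dots,B\}$, hence $z_j=2j+1$. A dense scan with $N$ windows per axis has
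\[
 n_j=\big((2j+1)(N-1)+B\big)^d.
\]
As $N\to\infty$, the optimal cost per window tends to $\sum_{j=1}^L(2j+1)^d=\Theta(L^{d+1})$ for fixed $d$. Separate evaluation costs $LB^d$. Sharing only the activations untouched by padding and recomputing the others costs at least $B^d-(B-2j)^d$ in layer $j$, which is unbounded in $B$ for $d\ge2$. Without padding, the cost per window would tend to $L$. Padding thus has an unavoidable price of $\Theta(L^d)$ as a factor.
\end{example}

\section{Optimality for Networks with Known Weights}
\label{sec:white}
Theorem~\ref{thm:oracle} leaves open whether an algorithm could profit from looking inside the kernels. It might, for instance, derive a boundary activation from other activations through the addition theorem of $\tanh$. This section shows that such identities do not help for serial networks with generic weights.

\subsection{Smooth Networks and Elementary Programs}
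\begin{definition}
\label{def:smooth}
A padded network is \emph{serial} if $j-1\in I_j$ for all $j\ge1$, and $T_{ji}=\{0\}$ for all $i\in I_j$ with $i<j-1$. The links to layer $j-1$ form the \emph{trunk}, and the others are \emph{shortcuts}.

A serial network is \emph{smooth} if $M_j=\R^{m_j}$ and channel $\kappa$ of each kernel has the form
\[
 f_j(v)_\kappa=\sigma\Big(b^j_\kappa+\sum\nolimits_{(i,t)}\sum\nolimits_{\lambda=1}^{m_i}w^{ji}_{\kappa,t,\lambda}\,v_{i,t,\lambda}\Big),
\]
where $\bot$ is read as zero and $\sigma(s)=s^\varepsilon S(e^s)$. Here $\varepsilon\in\{0,1\}$, and $S$ is a real rational function which has no pole in $(0,\infty)$ but has a pole $\zeta\in\C\setminus\{0\}$. The network is \emph{generic} if, for each $j$, the trunk weights $w^{j,j-1}_{\kappa,t,\lambda}$ are linearly independent over $\Q$.
\end{definition}

The choice $S(y)=y/(1+y)$ gives the logistic function for $\varepsilon=0$ and SiLU for $\varepsilon=1$. The choice $S(y)=(y^2-1)/(y^2+1)$ with $\varepsilon=0$ gives $\tanh$, and replacing $y$ with $1+y$ and taking $\varepsilon=1$ gives Mish. Non-generic weights lie in a countable union of hyperplanes, so they have measure zero. Biases and shortcut weights are unrestricted, and identity shortcuts as in~\cite{ResNet} are allowed.

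\begin{definition}
An \emph{elementary program} is a possibly infinite computation tree on real inputs. It may use arbitrary real constants, the four arithmetic operations, roots of positive numbers, and branching on signs at no cost. Each evaluation of $\exp$, $\log$, $\sin$, $\cos$ or $\arctan$ is a \emph{transcendental operation}. The program computes a function on a set $G$ if, for each input from $G$, it halts with the correct result and performs no undefined operation.
\end{definition}

Since constants are free, arbitrary preprocessing of the weights is permitted. Since arithmetic is free, so are fast convolution algorithms.

\subsection{A Rank Property of Serial Networks}
Lemma~\ref{lem:cells}(b) says that cells have distinct arguments. For serial networks, distinctness can be strengthened to linear independence.

\begin{lemma}
\label{lem:rank}
In a serial network, the following holds for $j\ge1$:
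\begin{enumerate}
\item Each cell of layer $j-1$ is an argument of a cell of layer $j$.
\item Suppose $q\colon\Cells_j\to\Q$ satisfies
\begin{equation}
 \sum\nolimits_{c\,:\,\arg_{j-1,t}(c)=c'}q(c)=0 \label{eq:marg}
\end{equation}
for all $t\in T_{j,j-1}$ and all $c'\in\Cells_{j-1}$. Then $q=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A live position of layer $j-1$ is read by a live position $\mu$ of some layer $j'\ge j$. If $j'>j$, the link is a shortcut and the position read is $(K_{j'}/K_{j-1})\mu$. Following the zero taps of the trunk from $\mu$ leads to the live position $(K_{j'}/K_j)\mu$ of layer $j$, which reads it as well. Now apply Lemma~\ref{lem:cells}(a).

(b) Let $\Phi$ be the matrix with one column for each zone $Z$ of layer $j$ and one row for each pair $(t,Z')$ of a trunk tap and a zone of layer $j-1$. Its entry is $1$ if $Z_{j-1,t}=Z'$, and $0$ otherwise. Fix an anchor $x$ and extend $q(\cdot,x)$ by zero to all zones. Then~\eqref{eq:marg} gives $\Phi\,q(\cdot,x)=0$, so it suffices to show that $\Phi$ is injective. Since $\Phi$ is the Kronecker product of the corresponding matrices of the individual axes, it may be assumed that $d=1$.

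Let $Z^1,\dots,Z^z$ be the zones of layer $j$ from left to right, and put $\phi_t(s):=Z^s_{j-1,t}$. Two distinct zones differ at some trunk tap. Indeed, if they agree at the zero tap of the trunk, then repeated use of Lemma~\ref{lem:zones} along the zero taps of the trunk shows that they agree at all shortcuts. If they agreed at all trunk taps, they would hence coincide by Lemma~\ref{lem:zones}.

Now let $p\in\Q^z$ satisfy $\Phi p=0$. Then $p$ sums to zero on each fiber $\phi_t^{-1}(Z')$ with $Z'\ne\bot$. These fibers are intervals because $\mu\mapsto k_{j,j-1}\mu+t$ is increasing. As $\phi_0$ never equals $\bot$, it follows that $p_1+\dots+p_z=0$.

For $s<z$, choose $t$ with $\phi_t(s)\ne\phi_t(s+1)$. If $t\ge0$, one-sidedness shows that $\phi_t$ equals $\bot$ only on a final segment of the indices, which cannot contain $s$. Therefore $\{1,\dots,s\}$ is a union of fibers as above. If $t<0$, the same holds for $\{s+1,\dots,z\}$. In both cases $p_1+\dots+p_s=0$. All partial sums vanish, and so $p=0$.
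\end{proof}

\subsection{Tight Spaces of Analytic Functions}
Fix a base point in $\R^n$. Let $\mathcal H$ be the field of germs of complex meromorphic functions at this point, and let $\C(\xi)$ be the subfield generated by the coordinates $\xi_1,\dots,\xi_n$. For a holomorphic germ $\varphi$, let $\varphi^\circ$ be $\varphi$ minus its value at the base point. The only external result needed is the following.

\medskip
\noindent\emph{Ax's theorem}~\cite[Theorem~3]{Ax}. If $\varphi_1,\dots,\varphi_r$ are holomorphic germs which vanish at the base point and are linearly independent over $\Q$, then
\[
 \trdeg_\C\C(\varphi_1,\dots,\varphi_r,e^{\varphi_1},\dots,e^{\varphi_r})\ge r+\operatorname{rank}J,
\]
where $J$ is the Jacobian matrix of $(\varphi_1,\dots,\varphi_r)$ over $\mathcal H$.
\medskip

In the following, a \emph{space} is a finite-dimensional $\Q$-vector space $V$ of holomorphic germs that vanish at the base point. Let $A(V)$ be the field of all elements of $\mathcal H$ that are algebraic over $\C(\xi)(\varphi,e^\varphi:\varphi\in V)$, and let $\tau(V)$ be its transcendence degree over $\C(\xi)$. It is finite, since a basis of $V$ and its exponentials generate $A(V)$ up to an algebraic extension. Call $V$ \emph{tight} if $\tau(V)=\dim V$. The next lemma is a version of standard predimension arguments~\cite{Zilber,Kirby}.

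\begin{lemma}
\label{lem:tight}
Let $V$ and $W$ be spaces.
\begin{enumerate}
\item $\tau(V)\ge\dim V$.
\item If $V$ is tight and $\varphi$ is a holomorphic germ with $\varphi\in A(V)$ or $e^\varphi\in A(V)$, then $V':=V+\Q\varphi^\circ$ is tight and $\varphi,e^\varphi\in A(V')$.
\item If $V$ and $W$ are tight, then $V\cap W$ is tight and $A(V)\cap A(W)=A(V\cap W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $V$ and $\Q^n$ are countable, there is $\lambda\in\C\setminus\{0\}$ such that a basis of $V$ together with $\lambda\xi_1^\circ,\dots,\lambda\xi_n^\circ$ is linearly independent over $\Q$. This family has Jacobian rank $n$, so Ax's theorem yields a transcendence degree of at least $\dim V+2n$ over $\C$. Omitting the $n$ additional exponentials lowers it by at most $n$. Passing to the base field $\C(\xi)$ lowers it by $n$.

(b) The second assertion is clear. If $\varphi^\circ\notin V$, the dimension grows by one and $\tau$ grows by at most one, so (a) gives tightness.

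(c) Let $\delta$ be the transcendence degree of $A(V)\cap A(W)$ over $\C(\xi)$. The field $A(V+W)$ is algebraic over the compositum of $A(V)$ and $A(W)$, hence $\tau(V+W)\le\tau(V)+\tau(W)-\delta$. Using (a) twice,
\begin{align*}
 \delta&\le\dim V+\dim W-\dim(V+W)\\
 &=\dim(V\cap W)\le\tau(V\cap W)\le\delta.
\end{align*}
Thus $V\cap W$ is tight, and $A(V)\cap A(W)$ is algebraic over its subfield $A(V\cap W)$. The latter is algebraically closed in $\mathcal H$, so the two fields coincide.
\end{proof}

A program with few transcendental operations produces a small tight space:

\begin{lemma}
\label{lem:prog}
Suppose an elementary program computes a function on a non-empty open set $G\subseteq\R^n$. Then there is an open ball in $G$ on which it follows a single path. If this path contains $\ell$ transcendental operations, then, with the center of the ball as the base point, there is a tight space $V$ with $\dim V\le\ell$ such that all outputs lie in $A(V)$.
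\end{lemma}
\begin{proof}
Follow the program while maintaining an open ball on which the path so far is the same and all computed values are real analytic. All operations preserve analyticity, as they are defined throughout the ball. At a branch, the tested function either vanishes identically or has a constant non-zero sign on a smaller ball. In each step, choose the new ball so that its closure lies in the previous one. If this process did not end, the balls would have a common point on which the program does not halt. This proves the first claim.

Start with the tight space $V=\{0\}$ and go along the path. Operations without cost stay within $A(V)$. For a transcendental operation with the argument $\psi\in A(V)$, apply Lemma~\ref{lem:tight}(b). Take $\varphi=\psi$ for $\exp$, $\varphi=\log\psi$ for $\log$, and $\varphi=\mathrm i\psi$ for $\sin$ and $\cos$. For $\arctan$, take $\varphi=2\mathrm i\arctan\psi$, which satisfies $e^\varphi=(1+\mathrm i\psi)/(1-\mathrm i\psi)$. Each such step raises the dimension by at most one.
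\end{proof}

\subsection{The Tight Space of a Network}
Now fix a generic smooth network, a window set, and any signal as the base point. A \emph{neuron} of layer $j$ is a pair $\nu=(c,\kappa)$ of a cell $c\in\Cells_j$ and a channel $\kappa$. Let $y_\nu:=X_j(c)_\kappa$, regarded as a germ in the signal. In layer $0$, the $y_\nu$ are distinct coordinates. For $j\ge1$, let $\alpha_\nu$ be the argument of $\sigma$ and let $E_\nu:=e^{\alpha_\nu}$, so that $y_\nu=\alpha_\nu^\varepsilon S(E_\nu)$.

Define the fields $F_{-1}:=\C$, $F_0:=\C(\xi)$ and $F_j:=F_{j-1}(E_\nu:\nu\text{ in layer }j)$. By induction, $\alpha_\nu\in F_{j-1}$ and $y_\nu\in F_j$ for $\nu$ in layer $j\geq1$. Bias and shortcuts contribute an element of $F_{j-2}$, so that
\begin{equation}
 \alpha_{(c,\kappa)}\in\sum\nolimits_{t,\lambda}w^{j,j-1}_{\kappa,t,\lambda}\,y_{(\arg_{j-1,t}(c),\lambda)}+F_{j-2}, \label{eq:pre}
\end{equation}
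where taps that read $\bot$ are omitted. The neurons in this sum are distinct, because distinct taps lead to distinct anchors. Let $W_j$ be the space spanned by the $\alpha_\nu^\circ$ of the layers $1,\dots,j$.

\begin{lemma}
\label{lem:indep}
For each $j\geq1$, the germs $\alpha_\nu^\circ$ of the layers $1,\dots,j$ are linearly independent over $\Q$, the corresponding $E_\nu$ are algebraically independent over $\C(\xi)$, and $W_j$ is tight.
\end{lemma}
\begin{proof}
Induction on $j$ is used. First, the $y_\eta$ of layer $j-1$ are linearly independent over $\C$ modulo $F_{j-2}$. This is clear for $j=1$. For $j\ge2$, the induction hypothesis shows that $\alpha_\eta\ne0$ and that the $E_\eta$ of layer $j-1$ are independent indeterminates over $F_{j-2}$. Each $y_\eta$ is a non-constant rational function over $F_{j-2}$ of its own indeterminate, which gives the assertion.

Suppose $\sum_\nu q_\nu\alpha_\nu^\circ=0$ with rational $q_\nu$, where $\nu$ ranges over the layers $1,\dots,j$. The terms from layers below $j$ lie in $F_{j-2}$. By~\eqref{eq:pre}, comparing the coefficients of $y_{(c',\lambda)}$ for $c'\in\Cells_{j-1}$ gives
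\[
 \sum\nolimits_{\kappa,t}w^{j,j-1}_{\kappa,t,\lambda}\sum\nolimits_{c\,:\,\arg_{j-1,t}(c)=c'}q_{(c,\kappa)}=0.
\]
By genericity, each inner sum vanishes. Lemma~\ref{lem:rank}(b), applied to each channel $\kappa$, shows that $q$ vanishes on layer $j$. By induction it vanishes everywhere.

The field $A(W_j)$ is algebraic over $F_j$, which is generated over $\C(\xi)$ by the $\dim W_j$ elements $E_\nu$. Lemma~\ref{lem:tight}(a) forces these elements to be algebraically independent, and $W_j$ to be tight.
\end{proof}

It remains to exclude that the outputs can be obtained from only a part of this space:

\begin{lemma}
\label{lem:minimal}
Let $U\subseteq W_L$ be a tight space such that $y_\nu\in A(U)$ for all neurons $\nu$ of layer $L$. Then $U=W_L$.
\end{lemma}
\begin{proof}
Use the basis $(\alpha_\nu^\circ)$ to identify the elements of $W_L$ with rational vectors. Let $\theta$ be any rational vector orthogonal to $U$. By Lemma~\ref{lem:indep},
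\[
 \partial:=\sum\nolimits_\nu\theta_\nu E_\nu\frac{\partial}{\partial E_\nu}
\]
is a derivation of $F_L$ which vanishes on $\C(\xi)$ and maps each $F_j$ into itself.

Choose a basis of $U$ that consists of integer vectors $q$. The monomials $\prod_\nu E_\nu^{q_\nu}$ lie in $A(U)$ and are annihilated by $\partial$. They are algebraically independent over $\C(\xi)$ because their exponent vectors are linearly independent. As $U$ is tight, they form a transcendence basis of $A(U)$ over $\C(\xi)$. Differentiating minimal polynomials now shows that $\partial$ vanishes on $A(U)\cap F_L$.

This has the following consequence. Let $j\ge1$ and suppose
\begin{equation}
 \sum\nolimits_{\eta\text{ in layer }j}a_\eta y_\eta+\psi\in A(U) \label{eq:comb}
\end{equation}
with $a_\eta\in\C$ and $\psi\in F_{j-1}$. Then $\alpha_\eta^\circ\in U$ whenever $a_\eta\ne0$. Indeed, applying $\partial$ to~\eqref{eq:comb} yields
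\[
 \sum\nolimits_\eta a_\eta\Big(\partial(\alpha_\eta^\varepsilon)S(E_\eta)+\theta_\eta\alpha_\eta^\varepsilon E_\eta S'(E_\eta)\Big)+\partial\psi=0.
\]
The quantities $\partial(\alpha_\eta^\varepsilon)$, $\alpha_\eta^\varepsilon\neq0$ and $\partial\psi$ lie in $F_{j-1}$. Hence the indeterminate $E_\eta$ occurs only in its own summand. Since $\zeta\ne0$, the pole of $E_\eta S'(E_\eta)$ at $E_\eta=\zeta$ has a higher order than that of $S(E_\eta)$. Therefore $a_\eta\theta_\eta=0$. If $a_\eta\ne0$, then $\theta_\eta=0$ for every $\theta$ orthogonal to $U$, which means $\alpha_\eta^\circ\in U$.

Applied to the individual outputs $y_\nu$, this shows $\alpha_\nu^\circ\in U$ throughout layer $L$. Suppose the same is known for a layer $j\ge2$. Then each $\alpha_\nu$ of that layer lies in $A(U)$, and by~\eqref{eq:pre} it has the form~\eqref{eq:comb} for layer $j-1$. Generic trunk weights are non-zero, so by Lemma~\ref{lem:rank}(a) each neuron of layer $j-1$ has a non-zero coefficient in one of these expressions. Descending induction gives $U=W_L$.
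\end{proof}

The main result of this section can now be stated:

\begin{theorem}
\label{thm:white}
Consider a generic smooth network and any window set $\Omega$. The minimal worst-case number of transcendental operations of an elementary program for $\Scan_\Omega$ is exactly
\[
 \sum\nolimits_{j=1}^Lm_jn_j,
\]
and $\EvalShare_\Omega$ attains it. Moreover, a program that computes $\Scan_\Omega$ merely on some non-empty open set $G$ of signals uses at least this many transcendental operations on a dense open subset of $G$.
\end{theorem}
\begin{proof}
$\EvalShare_\Omega$ is correct by Theorem~\ref{thm:exact} and uses one exponential per neuron in the layers $1,\dots,L$.

For the lower bound, apply Lemma~\ref{lem:prog} to any non-empty open subset of $G$. This yields a ball on which $\ell$ transcendental operations are used, and a tight space $V$ with $\dim V\le\ell$. By Theorem~\ref{thm:exact}, the outputs are exactly the $y_\nu$ of layer $L$. They lie in both $A(V)$ and $A(W_L)$, and $W_L$ is tight by Lemma~\ref{lem:indep}. By Lemma~\ref{lem:tight}(c), $U:=V\cap W_L$ is tight and $A(U)$ contains the outputs. Lemma~\ref{lem:minimal} gives $W_L\subseteq V$. Therefore
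\[
 \ell\ge\dim V\ge\dim W_L=\sum\nolimits_{j=1}^Lm_jn_j.
\]
Every non-empty open subset of $G$ contains such a ball, which proves the final assertion.
\end{proof}

For Example~\ref{ex:stack} with $d=1$, one channel, generic weights and $\tanh$, the minimum is $(N-1)(L^2+2L)+LB$. For processing chains that are generic smooth networks, Theorem~\ref{thm:white} extends Corollary~\ref{cor:chains} to all elementary programs.

Neither genericity nor seriality can simply be dropped. If the first layer has rational weights, all its $E_\nu$ follow from the $m_0n_0$ exponentials of the input samples by arithmetic and roots, and $m_0n_0$ may be smaller than $m_1n_1$. Next, suppose a padded $3\times1$ layer and a padded $1\times3$ layer both read the input, and a $1\times1$ layer combines them. At an anchor shared by all nine zones, the arguments of $\sigma$ in one channel have the form $\alpha_{pq}=a_p+b_q$ with $p,q\in\{1,2,3\}$. Five exponentials then suffice, because $\alpha_{pq}=\alpha_{p1}+\alpha_{1q}-\alpha_{11}$. Lemma~\ref{lem:rank} is what excludes such relations in serial networks.

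\section{Practical Considerations}
\label{sec:practice}
In a dense scan, $X_j(Z,\cdot)$ can be stored as one array per zone. By Definition~\ref{def:cells}, each link reads a shifted part of one array of a preceding layer. A convolution thus becomes a sum of matrix products, one per zone and tap. For online processing, a cell can instead be evaluated when it is first needed. By Lemma~\ref{lem:cells}(a), this requires no sample outside the current window, and the count~\eqref{eq:nj} is unchanged.

As an illustration, consider VGG-16~\cite{VGG} on $224\times224$ windows. By Definition~\ref{def:zones}, its thirteen convolutional layers have
\[
 3,5;\quad5,7;\quad7,9,11;\quad9,11,13;\quad9,11,13
\]
zones per axis, at the extents $224$, $112$, $56$, $28$ and $14$. Table~\ref{tab:vgg} lists the resulting costs per window in the limit of a large dense scan. Each kernel evaluation is charged $9m_{j-1}m_j$ multiply-adds and $m_j$ activations. All three methods give the same output. The figures are operation counts, and no runtimes were measured.

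\begin{table}[t]
\centering
\caption{Cost per window of the convolutional layers of VGG-16}
\label{tab:vgg}
\begin{tabular}{lrr}
\hline
Method & Multiply-adds & Activations\\
\hline
Each window separately & $15.35\cdot10^9$ & $13\,547\,520$\\
Only the interior shared & $5.66\cdot10^9$ & $2\,066\,816$\\
$\EvalShare$ & $1.80\cdot10^9$ & $455\,808$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:concl}
Exact signal scanning has been extended from unpadded processing chains to padded networks with arbitrary strides, skip connections and window sets. The number of cells is the exact complexity of the problem: It gives the minimal number of kernel evaluations for every such architecture and, weighted by the channel counts, the minimal number of transcendental operations for generic smooth networks.

The second lower bound concerns exact real arithmetic. It does not bound the number of multiplications or the cost of approximate evaluation. Networks with rectifiers or max-pooling are covered by Theorems~\ref{thm:exact} and~\ref{thm:oracle}, but a counterpart of Theorem~\ref{thm:white} for them is left open, as is the treatment of upsampling layers.

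\end{document}
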